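\documentclass[journal,10pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newenvironment{pf}[1][Proof]{\par\noindent\textbf{#1:} }{\hspace*{\fill}$\Box$\par\medskip}

\newcommand{\ep}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\MW}{\textsc{Max-Weight}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Proof of the Stability of Max-Weight in Adversarial Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the \MW{} protocol in a wireless network whose traffic, edge rates and interference constraints are chosen by an adversary. Lim, Jung and Andrews proved that the queues stay bounded under two assumptions: the non-zero edge rates are bounded above and away from zero, and some schedule serves the traffic within a fixed window while leaving a fixed fraction of its capacity unused. Their proof charges transmissions to individual packets and then runs an induction on the number of queues.

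We give a short, self-contained proof of the same theorem. It shows that a linear function of the state cannot increase while the state is large and points in nearly the direction of that function. Following the system backwards from a state of record size then gives the result. Under the same assumptions, the method yields an explicit queue bound that is linear in the window length. It also covers power weights, and approximate versions of the protocol that send data only towards shorter queues and lose less than the spare capacity.
\end{abstract}

\section{Introduction}

We revisit the stability of \MW{} routing and scheduling against an adversary. The protocol goes back to Tassiulas and Ephremides \cite{TE} and to Awerbuch and Leighton \cite{AL}. In each time slot it selects transmissions that maximize the sum, over the edges, of the amount sent times the difference in queue sizes. For stationary stochastic inputs, its stability follows from the negative drift of a quadratic potential.

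The adversarial theory developed in stages. Aiello, Kushilevitz, Ostrovsky and Ros\'en \cite{AKOR} treated static networks. Dynamic networks were treated by Anshelevich, Kempe and Kleinberg \cite{AKK} for one commodity, and by Andrews, Jung and Stolyar \cite{AJS} for many. These results concern edges that do not interfere. For a wireless transmitter, Andrews and Zhang \cite{AZ} showed that no online protocol is stable if non-zero rates may be arbitrarily small. Lim, Jung and Andrews \cite{LJA} then proved that, with rates bounded above and away from zero, \MW{} is stable under arbitrary interference against every $(\om,\ep)$-adversary. We know of no other proof of their theorem. In a related window model, the later drift analysis of Liang and Modiano \cite{LM} gives a queue bound that grows as the square root of the time horizon.

In this paper we prove the theorem of \cite{LJA}, stated as Theorem~\ref{thm:main} below, in three short steps. The only outside fact we use is the compactness of the unit sphere. The proof occupies Sections~\ref{s:drift}--\ref{s:proofs}. Sections~\ref{s:size} and~\ref{s:approx} give an explicit bound and an extension, and are not needed for it.

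\subsection{Discussion}

An adversary can disconnect the tall queues for as long as it likes. Meanwhile the short queues may raise the quadratic potential, so a large potential need not have negative drift. The proof in \cite{LJA} meets this difficulty by controlling the short queues recursively. It assigns a set of partial transmissions to each packet, enlarges the model to allow ``bad'' packets, and inducts on the number of queues, using three families of thresholds and five cases.

We need none of these devices. Suppose that the queue vector $q$ is large and its direction is close to a fixed unit vector $\xi$. Then \MW{} does almost as well as if it used the fixed weights $\xi$, and the spare capacity absorbs the error. Hence $\ip{\xi}{q}$ does not increase, once we subtract the bounded backlog of the adversary's own schedule. The troublesome activity, among queues that have equal coordinates in $\xi$, is invisible to this linear function.

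Now start at a time when the norm is larger than ever before, and run time backwards. The norm stays below its record value, and the component along $\xi$ does not decrease. So the state is trapped in a small cap of a large ball all the way back to time zero, which is impossible.

Some of these ideas have precedents. Studying a sample path near a limiting direction is the method of Armony and Bambos \cite{AB} and of Ross, Bambos and Michailidis \cite{RBM}. They assume that long-run averages exist and conclude that $q(t)/t\to0$. Boundedness without strictly negative drift is familiar from the perceptron cycling theorem \cite{BL} and its quantitative versions by Amaldi and Hauser \cite{AH} and Harks \cite{H}, which concern a fixed finite set of update directions. We do not invoke any of these results.

\subsection{The Model}

We use the model of \cite{LJA}. The network is a finite directed graph with edge set $E$, where $|E|=k$, and time is divided into slots $t=0,1,\ldots$. There is a finite set $D$ of destinations, each of which is a set of nodes. For each $d\in D$, every node $v\notin d$ keeps a queue of the data bound for $d$. Such data leaves the network when it reaches a node of $d$. Let $N$ be the number of queues, and let $q(t)=(q_{v,d}(t))\in\mathbb{R}^N$ list their sizes at the start of slot $t$. A protocol is \emph{stable} if $\sup_t\|q(t)\|<\infty$, where $\|\cdot\|$ is the Euclidean norm.

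In slot $t$ the adversary injects packets and offers a set $R(t)\subset\mathbb{R}^k$ of rate vectors. The protocol picks one $r\in R(t)$ and may then send any amount up to $r_e$ over each edge $e$. The sets $R(t)$ can encode any interference constraints. They are subject to one assumption.
\begin{itemize}
\item There are constants $0<R_{\min}\le R_{\max}$ such that every coordinate of every $r\in R(t)$ is either $0$ or lies in $[R_{\min},R_{\max}]$.
\end{itemize}
Thus at most $S:=kR_{\max}$ data is sent in one slot. Let $W_j=\{j\om,\ldots,(j+1)\om-1\}$ be the $j$th window of length $\om$.

\begin{definition}\label{def:adv}
Let $\om\ge1$ be an integer, let $0<\ep<1$, and fix $\alpha\in(1-\ep,1]$. The adversary is an \emph{$(\om,\ep)$-adversary}, written $A(\om,\ep)$, if there are rate vectors $r^*(t)\in R(t)$ and a fractional schedule $T$ with the following properties.
\begin{enumerate}
\item If a packet is injected in slot $t$, then $T$ moves at least a fraction $\alpha$ of it to its destination during the slots $t,\ldots,t+\om-1$.
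\item For each edge $e$ and each $j$, these movements send at most $(1-\ep)\sum_{t\in W_j}r^*_e(t)$ data over $e$ during $W_j$.
\end{enumerate}
\end{definition}

The definition in \cite{LJA} takes $\alpha=1-\ep/2$ and notes that other constants above $1-\ep$ may be used. The parameters $\ep$ and $\alpha$ enter our proofs only through
$$\theta:=\frac{1-\ep}{\alpha}<1 .$$

\begin{theorem}[Lim, Jung and Andrews]\label{thm:main}
In the model above, \MW{} is stable under every $A(\om,\ep)$, for any initial queue sizes and any way of breaking ties.
\end{theorem}

\subsection{The Protocol}

A \emph{link} is a pair $\ell=(e,d)$ with $e=(v,u)\in E$ and $d\in D$. For $y\in\mathbb{R}^N$ put $\Delta_\ell y=y_{v,d}-y_{u,d}$, where the coordinate at a node of $d$ is read as $0$. A vector $s=(s_\ell)\ge0$ of amounts to send has \emph{weight}
$$\wt(s,y)=\sum_\ell s_\ell\,\Delta_\ell y$$
with respect to $y$. We call $s$ \emph{feasible} in slot $t$ if it uses at most one link on each edge and, for some $r\in R(t)$, sends at most $r_e$ over each edge $e$. We write $a_+=\max\{a,0\}$ and take powers of vectors coordinatewise.

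\medskip
\noindent\textbf{Algorithm} \MW($\beta$), for $\beta>0$. In slot $t$:
\smallskip\hrule\smallskip
\begin{enumerate}
\item A choice of $r\in R(t)$ and of one link $\ell$ on each edge $e$ defines a vector $s$, with $s_\ell=\min\{r_e,(\Delta_\ell q(t))_+/2\}$ on the chosen links and $0$ elsewhere. Make a choice that maximizes $\wt(s,q(t)^\beta)$.
\item Send these amounts, add the injected packets, and remove the delivered data.
\end{enumerate}
\smallskip\hrule\medskip

\MW{} is the case $\beta=1$. The rule in \cite{LJA} has an absolute value in place of the positive part. This makes no difference, because a maximizer leaves an edge idle rather than use it with negative weight.

Step 1 may ask a queue with several outgoing edges for more data than it holds. We then \emph{cut back} the transmissions out of that queue, in any way that avoids the overdraft. (For $\beta=1$, the proof of Theorem~\ref{thm:main} is also valid if queues are simply allowed to go negative.) Let $s(t)$ be the vector actually sent.

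\section{Drift analysis}\label{s:drift}

We work with the drift of linear functions. If $a(t)$ is the vector of injections in slot $t$, then for every $y\in\mathbb{R}^N$,
\begin{equation}\label{eq:id}
\ip{y}{q(t+1)-q(t)}=\ip{y}{a(t)}-\wt(s(t),y).
\end{equation}
We compare the last term with the best weight available at the adversary's rates,
$$M_t(y)=\sum_{e\in E}r^*_e(t)\max_{d\in D}\,(\Delta_{(e,d)}y)_+ .$$
Note that $M_t(y)=\wt(\sigma,y)$ for a feasible $\sigma$: on each edge whose term is positive, send $r_e^*(t)$ over a maximizing link.

\begin{lemma}\label{lem:drift}
Let $K=5\om S$. For any protocol that sends feasible vectors under $A(\om,\ep)$, there are vectors $x_0=q(0),x_1,x_2,\ldots$ such that for every $j\ge0$,
\begin{align}
\|q(t)-x_{j+1}\|&\le K &&\text{for all }t\in W_j,\label{eq:close}\\
\ip{y}{x_{j+1}-x_j}&\le\sum_{t\in W_j}\bigl(\theta M_t(y)-\wt(s(t),y)\bigr)&&\text{for all }y\in\mathbb{R}^N.\label{eq:drift}
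\end{align}
\end{lemma}

\begin{pf}
For each packet, keep only the movements of a fraction $\alpha$ that $T$ delivers on time, and multiply them by $1/\alpha$. The resulting schedule $T^*$ delivers every packet in full within $\om$ slots, and sends at most $\theta\sum_{t\in W_j}r^*_e(t)$ over $e$ during $W_j$. (It is used only for accounting, and need not respect the rates slot by slot.) Let $z_j$ be the queue vector of $T^*$ at time $j\om$, starting from $z_0=0$, and put
$$x_j=q(j\om)-z_j .$$
Identity (\ref{eq:id}) also holds for $T^*$, with the same injections, so the injections cancel in $x_{j+1}-x_j$. Each unit that $T^*$ sends over $e$ has weight at most $\max_d(\Delta_{(e,d)}y)_+$. This proves (\ref{eq:drift}).

Next, $T^*$ sends at most $\om S$ data per window. All data counted in $z_{j+1}$ crosses an edge during $W_{j+1}$, so $\|z_{j+1}\|\le\om S$. All data injected into queues during $W_j$ crosses an edge under $T^*$ during $W_j\cup W_{j+1}$, so there is at most $2\om S$ of it. Finally, the protocol's transmissions during $W_j$ move $q$ by at most $2\om S$ in total. Adding these three bounds gives (\ref{eq:close}).
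\end{pf}

\section{Main Results}\label{s:main}

By (\ref{eq:close}) it suffices to bound the sequence $x_j$ produced by \MW{} under $A(\om,\ep)$. We first state that $\ip{y}{x_j}$ cannot increase near $y$, where nearness is measured against the smallest non-zero difference of $y$ across a link. We then state what this implies at a time of record norm. Theorem~\ref{thm:main} follows at once.

\begin{definition}
The \emph{gap} $\gamma(y)$ of $y\in\mathbb{R}^N$ is the smallest non-zero value of $|\Delta_\ell y|$ over all links $\ell$, or $\infty$ if there is none. An index $J$ is a \emph{record} if $\|x_j\|\le\|x_J\|$ for all $j\le J$.
\end{definition}

There are finitely many links, so $\gamma(y)>0$ for every $y$. Also $\gamma(\lambda y)=\lambda\gamma(y)$ for $\lambda>0$. Put
$$C=\frac{5S}{(1-\theta)R_{\min}}\ge5 .$$

\begin{theorem}\label{thm:local}
If $C(\|x_{j+1}-y\|+K)\le\gamma(y)$, then $\ip{y}{x_{j+1}}\le\ip{y}{x_j}$.
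\end{theorem}

\begin{theorem}\label{thm:record}
If $J$ is a record and $C(\|x_J-y\|+K)\le\gamma(y)$, then $\|x_J\|\le\|x_0\|+2\|x_J-y\|$.
\end{theorem}

\begin{pf}[Proof of Theorem~\ref{thm:main}]
Suppose that $(x_j)$ is unbounded. Then there is a sequence of records $J$ along which $\lambda:=\|x_J\|\to\infty$. Pass to a subsequence along which $x_J/\lambda$ converges to a unit vector $\xi$, and take $y=\lambda\xi$. Then $\|x_J-y\|=o(\lambda)$, whereas $\gamma(y)=\lambda\gamma(\xi)$. So Theorem~\ref{thm:record} applies for large $J$ and gives $\lambda\le\|x_0\|+o(\lambda)$, a contradiction.
\end{pf}

\section{Proofs of Theorems}\label{s:proofs}

\subsection{Proof of Theorem~\ref{thm:local}}

\begin{pf}
Fix $t\in W_j$ and write $q=q(t)$, $s=s(t)$ and $M=M_t(y)$. By (\ref{eq:drift}) it is enough to show that $\wt(s,y)\ge\theta M$. Let $\rho=\|x_{j+1}-y\|+K$. By (\ref{eq:close}) we have $\|q-y\|\le\rho$, and so
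\begin{equation}\label{eq:err}
|\Delta_\ell q-\Delta_\ell y|\le2\rho<\gamma(y)\qquad\text{for every link }\ell .
\end{equation}
A link used by $s$ has $\Delta_\ell q>0$. Hence it has $\Delta_\ell y>-\gamma(y)$, which forces $\Delta_\ell y\ge0$. Thus $\wt(s,y)\ge0$, and we are done if $M=0$.

If $M>0$, then one of its terms is positive, and therefore
\begin{equation}\label{eq:big}
(1-\theta)M\ge(1-\theta)R_{\min}\gamma(y)\ge5\rho S .
\end{equation}
Take a feasible $\sigma$ with $\wt(\sigma,y)=M$. We claim that
\begin{equation}\label{eq:opt}
\wt(s,q)\ge\wt(\sigma,q)-2S^2 .
\end{equation}
Indeed, Step 1 could choose the rate vector $r$ and the links of $\sigma$. On a link with $\Delta=\Delta_\ell q$, this choice earns less than $\sigma$ only if $0<\Delta<2r_e$, and then it loses at most $(r_e-\Delta/2)\Delta\le r_e^2/2$. These losses total at most $S^2$. Cutting back removes at most $S$ data, from queues that hold less than $S$, so it costs at most another $S^2$. This proves (\ref{eq:opt}).

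By (\ref{eq:err}), replacing $q$ with $y$ changes the weight of a feasible vector by at most $2\rho S$. Applying this to both sides of (\ref{eq:opt}), and then using $\rho\ge K\ge2S$ and (\ref{eq:big}), we obtain
$$\wt(s,y)\ge M-4\rho S-2S^2\ge M-5\rho S\ge\theta M .$$
\end{pf}

\subsection{Proof of Theorem~\ref{thm:record}}

\begin{pf}
We show by downward induction on $j=J,\ldots,0$ that
$$\ip{y}{x_j}\ge\ip{y}{x_J}\qquad\text{and}\qquad\|x_j-y\|\le\|x_J-y\| .$$
Both hold for $j=J$. If they hold for $j+1$, then Theorem~\ref{thm:local} applies and gives $\ip{y}{x_j}\ge\ip{y}{x_{j+1}}\ge\ip{y}{x_J}$. Since $J$ is a record,
$$\|x_j-y\|^2=\|x_j\|^2-2\ip{y}{x_j}+\|y\|^2\le\|x_J\|^2-2\ip{y}{x_J}+\|y\|^2=\|x_J-y\|^2 .$$
This completes the induction. At $j=0$ the triangle inequality gives $\|x_J-x_0\|\le2\|x_J-y\|$, and the theorem follows.
\end{pf}

The proof of Theorem~\ref{thm:main} is now complete.

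\section{Characterization of the queue sizes}\label{s:size}

The queue bound in \cite{LJA} is defined by a nested recursion and is not given in closed form. We obtain an explicit bound by choosing the vector $y$ of Theorem~\ref{thm:record} through rounding instead of compactness. The search for large jumps in the sorted coordinates resembles the division into tall and small queues in \cite{LJA}.

\begin{theorem}\label{thm:size}
Under the assumptions of Theorem~\ref{thm:main}, the queues of \MW{} satisfy, for all $t$,
$$\|q(t)\|\le\|q(0)\|+5\om kR_{\max}\left(\frac{10\,kN^{3/2}R_{\max}}{(1-\theta)R_{\min}}\right)^{N+1}.$$
\end{theorem}

\begin{pf}
The quantity in parentheses is $L:=2CN^{3/2}$. Let $J$ be a record. Sort the $N$ coordinates of $x_J$ together with the number $0$. There are $N$ consecutive differences, so one of the $N+1$ disjoint intervals $(KL^i,KL^{i+1}]$, $0\le i\le N$, contains none of them. Call this interval $(h,Lh]$, so that $K\le h\le KL^N$.

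Split the sorted list at the differences that exceed $Lh$. Each resulting group has diameter at most $Nh$. Choose a representative in each group, taking $0$ in the group that contains it. Let $y$ be obtained from $x_J$ by replacing each coordinate with its representative. Then $\|x_J-y\|\le N^{3/2}h$ and
$$\gamma(y)\ge Lh\ge C(N^{3/2}h+K).$$
Theorem~\ref{thm:record} gives $\|x_J\|\le\|q(0)\|+2N^{3/2}KL^N$. A bound on the norms at all records is a bound at all indices. By (\ref{eq:close}),
$$\|q(t)\|\le\|q(0)\|+2N^{3/2}KL^N+K\le\|q(0)\|+KL^{N+1}.$$
\end{pf}

For $\alpha=1-\ep/2$ we have $1-\theta\ge\ep/2$. So for fixed $\ep$, $R_{\min}$ and $R_{\max}$, an initially empty network has queues of size at most $\om\,(2kN)^{O(N)}$. For comparison, \cite[Corollary 8]{LJA} gives a single-hop example in which a queue becomes exponentially large in the number of edges.

\section{Stability of Approximate Max-Weight}\label{s:approx}

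The maximization in Step 1 can be computationally hard. An \emph{$\hat\ep$-approximate} \MW($\beta$) protocol replaces it with the choice of any feasible vector $\tilde s$ such that
\begin{itemize}
\item $\tilde s$ uses only links with $\Delta_\ell q(t)>0$, and
\item $\wt(\tilde s,q(t)^\beta)$ is at least $1-\hat\ep$ times the maximum in Step 1.
\end{itemize}
Transmissions are cut back as before, so the queues are non-negative. The case $\hat\ep=0$ includes \MW($\beta$) itself. Our argument carries over if records are taken in a different norm.

\begin{theorem}\label{thm:approx}
In the model of Theorem~\ref{thm:main}, let $\beta>0$ and $0\le\hat\ep<1-\theta$. Then every $\hat\ep$-approximate \MW($\beta$) protocol is stable under every $A(\om,\ep)$.
\end{theorem}

\begin{pf}
Take $(x_j)$ from Lemma~\ref{lem:drift} and suppose that it is unbounded. Choose records $J$ for the norm $\|\cdot\|_{\beta+1}$ along which $\lambda:=\|x_J\|_{\beta+1}\to\infty$ and $x_J/\lambda\to\xi$. Then $\|\xi\|_{\beta+1}=1$, and $\xi\ge0$ by (\ref{eq:close}). Fix $y=\xi^\beta$. For every link, $\Delta_\ell y$ and $\Delta_\ell\xi$ have the same sign. We claim that for some $\eta>0$, all large $\lambda$ and all $j$,
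\begin{equation}\label{eq:claim}
\|x_{j+1}/\lambda-\xi\|\le\eta\quad\Longrightarrow\quad\ip{y}{x_{j+1}}\le\ip{y}{x_j}.
\end{equation}

Assume the left side and let $t\in W_j$. Write $o(1)$ for terms that tend to $0$ as $\eta\to0$ and $\lambda\to\infty$, uniformly in $j$ and $t$. By (\ref{eq:close}) we have $q(t)/\lambda=\xi+o(1)$, and hence $q(t)^\beta/\lambda^\beta=y+o(1)$. For small $\eta$ and large $\lambda$ this has two consequences.
\begin{itemize}
\item A link with $\Delta_\ell y<0$ has $\Delta_\ell q(t)<0$, so it is not used.
\item A link with $\Delta_\ell y>0$ has $\Delta_\ell q(t)>2S$, so neither the cap $(\Delta_\ell q(t))_+/2$ nor cutting back affects it.
\end{itemize}
Therefore $\wt(s(t),y)=\wt(\tilde s,y)\ge0$. The vector $\sigma$ of Section~\ref{s:drift}, which attains $M_t(y)$, uses only links of the second kind. Hence the maximum in Step 1 is at least $\wt(\sigma,q(t)^\beta)$. Dividing the approximation guarantee by $\lambda^\beta$ gives
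$$\wt(s(t),y)\ge(1-\hat\ep)M_t(y)-o(1).$$
Now $M_t(y)$ is either $0$ or at least the fixed positive number $R_{\min}\gamma(y)$, and $1-\hat\ep>\theta$. In both cases $\wt(s(t),y)\ge\theta M_t(y)$ for small $\eta$ and large $\lambda$. So (\ref{eq:drift}) proves (\ref{eq:claim}).

By the equality case of H\"older's inequality, $\xi$ is the only maximizer of $\ip{y}{\cdot}$ on the unit ball of $\|\cdot\|_{\beta+1}$, and $\ip{y}{\xi}=1$. By compactness there is $\delta\in(0,1)$ such that every point $x$ of this ball with $\ip{y}{x}\ge1-\delta$ satisfies $\|x-\xi\|\le\eta$. For large $J$ we have $\ip{y}{x_J}\ge(1-\delta)\lambda$, and $x_j/\lambda$ lies in the ball for all $j\le J$. Downward induction using (\ref{eq:claim}) now gives $\ip{y}{x_0}\ge(1-\delta)\lambda$, which fails for large $\lambda$.
\end{pf}

When packets are delivered in full ($\alpha=1$), the condition reads $\hat\ep<\ep$, which is the range stated in \cite[Theorem 9]{LJA}. When $\alpha=1-\ep/2$ it reads $\hat\ep<\ep/(2-\ep)$, which is a smaller range. The threshold $1-\theta$ cannot be raised, however. Take one edge with $R(t)=\{0,1-\hat\ep,1\}$ and inject $\theta$ data in each slot. This is an $A(1,\ep)$, since $\alpha\theta=1-\ep$. The protocol that always picks the rate $1-\hat\ep$ is $\hat\ep$-approximate, and it is unstable if $\hat\ep>1-\theta$.

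\section{Conclusion}

We have derived the stability of \MW{} under an $(\om,\ep)$-adversary from a linear drift inequality and a backward induction from a record time. The spare capacity and the lower bound on non-zero rates are needed only in (\ref{eq:big}), where they absorb the error made in freezing the weights.

For fixed $\om$, $\theta$ and rate bounds, and with $k$ polynomial in $N$, Theorem~\ref{thm:size} bounds the queues of an initially empty network by $2^{O(N\log N)}$. We do not know whether this can be improved to $2^{O(N)}$.

\end{document}
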